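\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\e{\mathbf{e}_1}
\def\one{\mathbf{1}}
\def\dd{\mathbf{d}}
\DeclareMathOperator{\diag}{diag}

\title[Highest-risk-first PrEP]{Optimality of highest-risk-first PrEP for
HIV elimination in a class of models with structured mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pre-exposure prophylaxis (PrEP) is in limited supply and is offered first
to those most likely to acquire HIV. We ask whether a planner who knew the
whole contact structure could eliminate HIV with a smaller supply. We study
a multigroup HIV/AIDS model with structured mixing, AIDS-induced deaths and
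a bound on the number of PrEP users at each time. Two conditions are imposed
on the course of infection, both satisfied by the SICA model calibrated for
Cape Verde. Below a critical capacity, no time-dependent strategy eliminates
an infection that is present in every group. Above it, serving the groups in
order of cumulative risk eliminates HIV from every feasible initial state,
with no knowledge of the contact structure. Serving them in order of current
risk gives the best possible exponential rate of decline, globally without
AIDS-induced deaths and locally with them. A smoothed ranking attains the
critical capacity in the SICAE model, where enrolment is limited and users
default. Finally, for general reciprocal mixing and constant group sizes,
ranking by current risk succeeds above the critical capacity for all group
sizes and activity levels if and only if the mixing matrix is positive
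semidefinite.
\end{abstract}

\maketitle

\section{Introduction}

Pre-exposure prophylaxis (PrEP) protects an HIV-negative person for as long
as it is taken. A place in a PrEP program, unlike a dose of vaccine, can
therefore be passed from one person to another, and a program must keep
deciding who receives it. The World Health Organization bases this decision
on risk, measured by HIV incidence in the absence of PrEP \cite{WHO}.

In \cite{ST}, Silva and Torres add PrEP to their SICA model of HIV/AIDS
transmission and obtain the SICAE model. They stress that PrEP is meant for
people at very high risk, and that only a limited number of people can
receive it at any time. The second fact enters their optimal control problem
as a mixed state control constraint. The first cannot be expressed in their
model, whose population is homogeneous. Together, the two facts raise a basic
question: \emph{is giving the available places to those at highest risk the
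right way to end the epidemic?} Risk describes what may happen to one person,
whereas elimination depends on chains of transmission across a network that
is seldom known.

When the network is known, one can minimize the reproduction number over
fixed allocations \cite{Cairns,HL,Preciado}. This problem is convex for
positive semidefinite mixing \cite{Cairns,DDZ}. In \cite{DOT}, a curing budget
is allocated dynamically on a known graph. The work closest to ours is
\cite{WBL}. There it is shown that, for reciprocal contacts, the marginal
effect of an intervention on the reproduction number can be read from the
incidence and the force of infection of each group. That is a first-order
argument about a dominant eigenvalue. It does not determine the dynamics of
the resulting feedback, or compare it with time-dependent strategies.

There are also reasons to doubt the rule. In \cite{Steinegger}, it is found
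that non-selective distribution of an imperfect prophylaxis can prevent more
infections than targeting by risk; see also \cite{GK}. In \cite{LS}, ranking
by risk is a benchmark that optimized strategies beat in simulations, and
the simulations of \cite{Brazia} support allocating PrEP with the help of
network information.

Here we prove that, for the goal of elimination, ranking by risk loses nothing
in a large class of models. We allow any number of groups and any structured
mixing in the sense of \cite{JSK}. Let $R^*$ be the least reproduction number
that a fixed allocation of the available capacity can achieve. We use two
conditions on the course of infection, (H1) and (H2), which do not involve
the contact structure and hold for all the parameter sets of \cite{ST}.
\begin{itemize}
\item If $R^*>1$ and (H1) holds, then no time-dependent strategy eliminates
an infection that is present in every group (Theorem~\ref{thm:lower}).
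\item If $R^*<1$ and (H2) holds, then ranking by cumulative risk eliminates
HIV from every feasible state (Theorem~\ref{thm:cum}). A smoothed ranking
does the same in the multigroup SICAE model (Theorem~\ref{thm:sicae}).
\item If $R^*<1$ and (H1) holds, then ranking by current risk attains the
best exponential rate of decline. This is a global result without
AIDS-induced deaths and a local one with them (Theorem~\ref{thm:cur}).
\end{itemize}
Some restriction on the mixing is unavoidable. For reciprocal mixing,
constant group sizes and ranking by current risk, Theorem~\ref{thm:psd}
identifies it, under (H1), as positive semidefiniteness.

Several ideas come from other fields. Choosing the control that makes a
quadratic function decrease fastest is the principle of max-weight scheduling
\cite{TE} and of the stabilization of switched systems in \cite{WPD}.
Ranking by cumulative risk and its smoothed version are instances of following
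the (regularized) leader in online optimization \cite{KM}. Our lower bound
uses a logarithmic test function in the spirit of \cite{DV,HSV}. The link
between online optimization and an epidemic with deaths is a nonlinear
inequality for the cumulative risk, Lemma~\ref{lem:account}.

The paper proceeds as follows. Section~\ref{sec:model} introduces the model
and the two conditions, and checks them for Cape Verde. In
Section~\ref{sec:lower}, we bound what an arbitrary strategy can achieve.
The ranking rules are analyzed in Section~\ref{sec:rank}, the SICAE model in
Section~\ref{sec:sicae}, and general reciprocal mixing in
Section~\ref{sec:psd}. Section~\ref{sec:end} contains conclusions and open
questions.

\section{The multigroup SICA model with limited PrEP}
\label{sec:model}

The population consists of groups $i=1,\dots,n$. Group $i$ contains $S_i$
HIV-negative individuals and infected individuals $x_i=(I_i,C_i,A_i)^T$,
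who are respectively pre-AIDS, under treatment, and with AIDS symptoms.
As in \cite{ST}, their progression and relative infectiousness are given by
\begin{equation}
\label{eq:sica}
M=\begin{pmatrix}-\xi_3&\omega&\alpha\\ \phi&-\xi_2&0\\ \rho&0&-\xi_1\end{pmatrix},
\qquad \eta=(1,\eta_C,\eta_A)^T,
\end{equation}
where $\xi_1=\alpha+\mu+d$, $\xi_2=\omega+\mu$ and $\xi_3=\rho+\phi+\mu$.
Here $\mu>0$ is the natural death rate, $d\ge0$ is the AIDS-induced death
rate, and $\phi,\omega,\rho,\alpha>0$ are transfer rates.

Our results hold for any number of infected classes, so we assume only the
following. The matrix $M$ has nonnegative off-diagonal entries and
$\one^TM=-(\mu\one+\dd)^T$, where $\dd\ge0$ is the vector of disease-induced
death rates. New infections enter the first class, denoted by $I_i$, with
coordinate vector $\e$. Finally, $\eta\ge0$, $\eta_1=1$, and $M+\e\eta^T$ is
irreducible. We write
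\[
W_i=\eta^Tx_i,\qquad Y_i=\one^Tx_i,\qquad N_i=S_i+Y_i,\qquad Y=\sum_iY_i.
\]

Contacts take place in settings $m=1,\dots,\ell$. A member of group $i$ makes
contacts in setting $m$ at rate $c_{im}\ge0$, mixing is proportionate within
each setting, and $\beta_m>0$ is the transmission probability there. The
matrix $(c_{im})$ has no zero row or column. The force of infection, which
we call the \emph{risk} of group $i$, is
\begin{equation}
\label{eq:risk}
\lambda_i=\sum_m\beta_mc_{im}z_m,\qquad
z_m=\frac{\sum_jc_{jm}W_j}{\sum_jc_{jm}N_j}.
\end{equation}
This is structured mixing \cite{JSK}. It includes proportionate mixing
(one setting) and preferred mixing (a common setting and a private one for
each group). Since $z_m\le\max_j\eta_j$, all risks are bounded by a constant
$\bar\lambda$.

Let $u_i(t)$ be the protected fraction of $S_i$, and let $\Lambda_i>0$ be the
recruitment rate. The model is
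\begin{equation}
\label{eq:model}
\begin{cases}
\dot S_i=\Lambda_i-(1-u_i)\lambda_iS_i-\mu S_i,\\[0.1cm]
\dot x_i=(1-u_i)\lambda_iS_i\,\e+Mx_i.
\end{cases}
\end{equation}
A \emph{strategy} is any measurable function $u$ that satisfies, almost
everywhere, the mixed state control constraint
\begin{equation}
\label{eq:constraint}
0\le u_i(t)\le\bar u,\qquad \sum_iS_i(t)u_i(t)\le\vartheta.
\end{equation}
The bound $\bar u\in(0,1]$ allows for incomplete uptake. It also describes
a drug of efficacy $\bar u$, in which case there are $\vartheta/\bar u$ places.

Let $P_i=\Lambda_i/\mu$ be the disease-free group sizes. We assume that
$0<\vartheta<\bar u\sum_iP_i$, and we work in the positively invariant region
\[
\Omega=\{S_i>0,\ x_i\ge0,\ N_i\le P_i\ \text{ for all } i\}.
\]
HIV is \emph{eliminated} if $Y(t)\to0$. In that case $S_i\to P_i$, because
\begin{equation}
\label{eq:deficit}
\frac{d}{dt}(P_i-N_i)=-\mu(P_i-N_i)+\dd^Tx_i.
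\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $*$ is convolution on $[0,t]$,
and $\C$ denotes positive constants that do not depend on time.

\subsection{The critical capacity}

Put $T_m=\sum_jc_{jm}P_j$, and define $h_i,\zeta,w\in\R^\ell_+$ by
\[
h_{im}=c_{im}\sqrt{\beta_m/T_m},\qquad \zeta_m=\sqrt{\beta_mT_m}\,z_m,
\qquad w=\sum_jW_jh_j.
\]
It follows from \eqref{eq:risk} that, in $\Omega$,
\begin{equation}
\label{eq:zeta}
\lambda_i=h_i\cdot\zeta,\qquad w\le\zeta,\qquad
\zeta\le w/a\ \text{ if } N_j\ge aP_j>0 \text{ for all } j.
\end{equation}

Let $v^T=-\eta^TM^{-1}\ge0$. The entry $v_j$ is the total infectiousness still
to come from a person in class $j$, and we set $\kappa=v_1$. For $b\ge0$, let
$r(b)$ be the spectral abscissa of $M+b\,\e\eta^T$, and let
\[
k_b(t)=\eta^Te^{(M+b\,\e\eta^T)t}\e,\qquad k=k_0.
\]
By Perron--Frobenius theory, $r$ is continuous and strictly increasing, and
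for $b>0$ the function $k_b(t)e^{-r(b)t}$ lies between two positive constants.
Moreover, $r(b)$ has the sign of $\kappa b-1$ \cite{vdDW}.

The fixed allocations that are feasible at the disease-free state form the set
\[
\U=\Big\{u\in[0,\bar u]^n:\ \sum_iP_iu_i\le\vartheta\Big\}.
\]
Let $b(u)$ be the largest eigenvalue of
$\A(u)=\sum_iP_i(1-u_i)h_ih_i^T$. The next-generation method \cite{vdDW}
gives the reproduction number $\kappa b(u)$, so that $R_0=\kappa b(0)$. Define
\[
b^*=\min_{u\in\U}b(u)>0,\qquad R^*=\kappa b^*,\qquad r^*=r(b^*).
\]
As a function of $\vartheta$, $R^*$ is continuous, convex and nonincreasing.
If $(1-\bar u)R_0<1<R_0$, then there is a unique \emph{critical capacity}
$\vartheta_c$ such that $R^*>1$ for $\vartheta<\vartheta_c$ and $R^*<1$ for
$\vartheta>\vartheta_c$.

\begin{lemma}
\label{lem:saddle}
There is a unit vector $q\in\R^\ell_+$ such that $q^T\A(u)q\ge b^*$ for all
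$u\in\U$.
\end{lemma}

\begin{proof}
For $\pi$ in the probability simplex of $\R^\ell$, consider
$\sum_{m,l}\A_{ml}(u)\sqrt{\pi_m\pi_l}$. This continuous function is affine in
$u$, and it is concave in $\pi$ because $\A(u)$ has nonnegative entries. For
the same reason its maximum over $\pi$ is $b(u)$. The minimax theorem for
convex--concave functions on compact convex sets \cite{Sion} gives a $\pi$ at
which it is at least $b^*$ for all $u\in\U$. Take $q_m=\sqrt{\pi_m}$.
\end{proof}

\subsection{Two conditions on the course of infection}

The function $k(t)$ is the mean infectiousness at time $t$ after infection,
and $k(0)=1$. Put $g=-\dot k(0)$. There is a unique continuous function $\nu$
such that
\begin{equation}
\label{eq:nu}
\dot k=-gk+\nu*k.
\end{equation}
Indeed, \eqref{eq:nu} is equivalent to its derivative
$\ddot k+g\dot k=\nu+\nu*\dot k$, which is a Volterra equation of the second
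kind for $\nu$. Let $\bar d$ and $\bar v$ be the largest entries of $\dd$ and
$v$. Our conditions are
\begin{gather}
\nu(t)\ge0\quad\text{for all } t\ge0,\tag{H1}\\
\bar d\,(\bar v-\kappa)\le\mu\kappa.\tag{H2}
\end{gather}
Condition (H1) says that mean infectiousness evolves as if there were one
infectious state, interrupted by non-infectious spells of arbitrary length.
Such profiles belong to the theory of regenerative phenomena \cite{Kingman}.
Condition (H2) holds if $\dd=0$. It also holds, however large the death rates,
if no class has more infectiousness to come than the newly infected.

\begin{lemma}
\label{lem:H1}
Condition \emph{(H1)} holds in each of the following cases:
\begin{enumerate}
\item[(a)] only the first class is infectious;
\item[(b)] $k$ is log-convex;
\item[(c)] $M$ and $\eta$ are given by \eqref{eq:sica}, $\nu_0\ge0$ and
$\eta_C\nu_0\le\gamma_C(\xi_1-\xi_2)$, where
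\[
\gamma_C=\omega+\eta_C(g-\xi_2),\quad \gamma_A=\alpha+\eta_A(g-\xi_1),\quad
\nu_0=\gamma_C\phi+\gamma_A\rho
\]
and $g=\xi_3-\eta_C\phi-\eta_A\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Split $M$ into blocks for the first class and the other classes. Then
$\nu(t)=M_{12}e^{M_{22}t}M_{21}\ge0$.

(b) This is the argument of Kaluza \cite{Kaluza}. The function $l=\dot k/k$ is
nondecreasing. Subtracting $l(t)$ times \eqref{eq:nu} from the derivative of
\eqref{eq:nu} gives
\[
\nu(t)=k(t)\dot l(t)+\int_0^tk(t-s)\big[l(t)-l(t-s)\big]\nu(s)\,ds.
\]
The forcing term and the kernel are nonnegative, and hence so is $\nu$.

(c) Let $(I,C,A)^T=e^{Mt}\e$ and substitute $I=k-\eta_CC-\eta_AA$. We get
$\dot k=-gk+\gamma_CC+\gamma_AA$ and
$(\dot C,\dot A)^T=k\,(\phi,\rho)^T-J(C,A)^T$. Hence
\[
\nu(t)=(\gamma_C,\gamma_A)\,e^{-Jt}\binom{\phi}{\rho},\qquad
J=\begin{pmatrix}\xi_2+\eta_C\phi&\eta_A\phi\\ \eta_C\rho&\xi_1+\eta_A\rho\end{pmatrix}.
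\]
The eigenvalues $j_1\le j_2$ of $J$ are real, and $j_2\ge\xi_1+\eta_A\rho$.
By the Cayley--Hamilton theorem, $\dot\nu+j_2\nu$ is a multiple of $e^{-j_1t}$.
Its value at $0$ is at least
\[
\dot\nu(0)+(\xi_1+\eta_A\rho)\nu_0
=\phi\big[\gamma_C(\xi_1-\xi_2)-\eta_C\nu_0\big]\ge0.
\]
Thus $e^{j_2t}\nu(t)$ is nondecreasing, and it starts at $\nu_0\ge0$.
\end{proof}

\begin{lemma}
\label{lem:volterra}
Assume \emph{(H1)}.
\begin{enumerate}
\item[(a)] If $\dot x=Mx+B(t)\e$ and $W=\eta^Tx$, then
$\dot W=B-gW+\nu*W+F$, where $\int_0^\infty e^{-rt}|F|\,dt\le\C_r|x(0)|$ for
every $r>r(0)$. If $x(0)$ is a multiple of $\e$, then $F=0$.
\item[(b)] If $y$ is locally absolutely continuous, $F$ is locally integrable
and $\dot y\le(b-g)y+\nu*y+F$, then $y\le y(0)k_b+k_b*F$. The same holds with
both inequalities reversed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $W=W^0+k*B$ with $W^0=\eta^Te^{Mt}x(0)$. By \eqref{eq:nu}, the
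equation holds with $F=\dot W^0+gW^0-\nu*W^0$. For $r>r(0)$, the function
$\nu*k=\dot k+gk$ has a finite Laplace transform at $r$. By Tonelli's theorem
so does $\nu$, and the estimate follows.

(b) Part (a) with $B=bW$ gives $\dot k_b=(b-g)k_b+\nu*k_b$. Therefore the
solution of $\dot y=(b-g)y+\nu*y+\tilde F$ is $y(0)k_b+k_b*\tilde F$, which is
monotone in $\tilde F$ because $k_b\ge0$.
\end{proof}

\subsection{The parameter values for Cape Verde}

In \cite{ST}, the rates are $\mu=1/69.54$, $\phi=1$, $\rho=0.1$, $\alpha=0.33$
and $\omega=0.09$. The first two rows of Table~\ref{tab} are the calibrations
to Cape Verde, and the third is the set used there for optimal control.
Lemma~\ref{lem:H1}(c) gives (H1) in all three cases. Condition (H2) holds in
the first two because $\bar v=\kappa$, and in the third because $d=0$.

\begin{table}[!htb]
\centering
\caption{Verification of (H1) and (H2) for the parameters of \cite{ST}.}
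\label{tab}
\begin{tabular}{lcccl}
\hline\hline
$(\eta_C,\eta_A,d)$&$\nu_0$&$\eta_C\nu_0$&$\gamma_C(\xi_1-\xi_2)$&$v^T$\\
\hline
$(0.015,1.3,1)$&0.0872&0.0013&0.1277&$(5.45,\,4.84,\,2.30)$\\
$(0.04,1.35,1)$&0.1017&0.0041&0.1530&$(6.52,\,6.00,\,2.60)$\\
$(0.04,1.35,0)$&0.2367&0.0095&0.0296&not needed\\
\hline\hline
\end{tabular}
\end{table}

\section{A lower bound for all PrEP strategies}
\label{sec:lower}

A planner might hope to save capacity by moving PrEP from group to group as
the epidemic moves. Under (H1), this cannot be done.

\begin{theorem}
\label{thm:lower}
Assume \emph{(H1)}. Consider a solution of \eqref{eq:model} in $\Omega$ with
$I_i(0)>0$ for all $i$, under any strategy.
\begin{enumerate}
\item[(a)] If $R^*>1$, then $\limsup_{t\to\infty}Y(t)\ge\delta$, where
$\delta>0$ depends neither on the strategy nor on the initial state.
\item[(b)] If HIV is eliminated, then $\liminf_{t\to\infty}t^{-1}\ln Y(t)\ge r^*$.
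\end{enumerate}
\end{theorem}

\begin{proof}
Fix $b\in(0,b^*)$ and define $\delta$ by
$\delta(1+\bar d/\mu)\sum_i|h_i|^2=(b^*-b)/2$. We claim that
\begin{equation}
\label{eq:claim}
\limsup_{t\to\infty}Y(t)<\delta\quad\Longrightarrow\quad
\liminf_{t\to\infty}e^{-r(b)t}Y(t)>0.
\end{equation}
Part (a) follows by choosing $b$ with $\kappa b>1$, and part (b) by letting
$b\uparrow b^*$.

Suppose that $\limsup Y<\delta$. By \eqref{eq:deficit},
$\limsup(P_i-S_i)\le\delta(1+\bar d/\mu)$. The number of unprotected
individuals is
\begin{equation}
\label{eq:U}
U_i:=(1-u_i)S_i=P_i(1-\tilde u_i)-(P_i-S_i),\qquad \tilde u_i=u_iS_i/P_i,
\end{equation}
and $\tilde u(t)\in\U$ by \eqref{eq:constraint}. Put
$\mathcal B(t)=\sum_iU_i(t)h_ih_i^T$. By Lemma~\ref{lem:saddle},
\[
q^T\mathcal B(t)q\ge b^*-\sum_i(P_i-S_i)|h_i|^2\ge b
\]
for almost all large $t$. Each $I_i$ remains positive, so we may shift time
and assume this for almost all $t\ge0$.

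Let $\tilde x$ solve the cooperative linear system
\[
\dot{\tilde x}_i=M\tilde x_i+U_i(t)(h_i\cdot y)\,\e,\qquad
y=\sum_j(\eta^T\tilde x_j)h_j,\qquad \tilde x_i(0)=I_i(0)\e.
\]
By \eqref{eq:zeta}, $x$ is a supersolution of this system, so $x\ge\tilde x$.
All components of $y$ are positive, and Lemma~\ref{lem:volterra}(a) gives
$\dot y=\mathcal B(t)y-gy+\nu*y$. The weighted geometric mean
$G=\prod_my_m^{q_m^2}$ satisfies
\[
\frac{\dot G}{G}=\sum_{m,l}\mathcal B_{ml}\,q_m^2\frac{y_l}{y_m}-g
+\int_0^t\nu(s)\sum_mq_m^2\frac{y_m(t-s)}{y_m(t)}\,ds.
\]
The matrix $\mathcal B$ is symmetric and nonnegative, and
$q_m^2y_l/y_m+q_l^2y_m/y_l\ge2q_mq_l$. Hence the first sum is at least
$q^T\mathcal Bq\ge b$. By the inequality of weighted means, the sum inside the
integral is at least $G(t-s)/G(t)$. Since $\nu\ge0$, we obtain
$\dot G\ge(b-g)G+\nu*G$, and Lemma~\ref{lem:volterra}(b) gives $G\ge G(0)k_b$.
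As $G\le\max_my_m\le\C Y$, this proves \eqref{eq:claim}.
\end{proof}

\section{The highest-risk-first strategies}
\label{sec:rank}

Let $s\in\R^n_+$ be a vector of scores. We say that $u\in[0,\bar u]^n$ is
\emph{ranked by $s$} if
\begin{equation}
\label{eq:rank}
\sum_iS_iu_i=\min\Big\{\vartheta,\ \bar u\sum_iS_i\Big\},\qquad
(s_i-s_j)_+\,(\bar u-u_i)\,u_j=0\quad\text{for all } i,j.
\end{equation}
In words, the places are filled in decreasing order of score, and ties are
broken arbitrarily. We use two scores: the current risk $\lambda_i(t)$ and the
\emph{cumulative risk}
\[
L_i(t)=\int_0^t\lambda_i(t')\,dt'=h_i\cdot Z(t),\qquad
Z(t)=\int_0^t\zeta(t')\,dt'.
\]
Given the risks, neither rule uses $c_{im}$, $\beta_m$, $M$ or $\eta$.

Solutions under these rules exist. The set defined by \eqref{eq:rank} is
nonempty, compact and convex, since it consists of the maximizers of
$\sum_iS_is_iu_i$ on a polytope. It has a closed graph as a function of
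$(S,s)$, and \eqref{eq:model} is affine in $u$. After adding the equations
$\dot L_i=\lambda_i$, we thus have an upper semicontinuous differential
inclusion with compact convex values. Such an inclusion has absolutely
continuous solutions, realized by measurable controls \cite{Filippov}. They
extend to all $t\ge0$ because $\Omega$ is bounded and each $S_i$ stays away
from zero. Our results apply to every such solution.

For $s\in\R^n$, define
\[
\Phi(s)=\min_{u\in\U}\sum_iP_i(1-u_i)s_i^2.
\]
Inserting a minimizer of $b(u)$ shows that
\begin{equation}
\label{eq:Phi}
\Phi(s)\le b^*|y|^2\qquad\text{whenever } s_i=h_i\cdot y \text{ for all } i.
\end{equation}

\begin{lemma}
\label{lem:rank}
If $u$ is ranked by $s$ at a state in $\Omega$, then the minimum $\Phi(s)$ is
attained at some $\hat u\le u$.
\end{lemma}

\begin{proof}
We have $\sum_iP_iu_i\ge\vartheta$, because either $\sum_iS_iu_i=\vartheta$ or
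all $u_i$ equal $\bar u$. Lower the entries of $u$ one after another, in
increasing order of score, until the resulting vector $\hat u$ satisfies
$\sum_iP_i\hat u_i=\vartheta$. Let $\tau=\min\{s_j:\hat u_j>0\}$. Then
$\hat u_i=\bar u$ if $s_i>\tau$, and $\hat u_i=0$ if $s_i<\tau$. For every
$u'\in\U$, it follows that
$\sum_iP_i(\hat u_i-u_i')s_i^2\ge\tau^2\sum_iP_i(\hat u_i-u'_i)\ge0$.
\end{proof}

\subsection{Global elimination through ranking by cumulative risk}

AIDS-induced deaths shrink the denominators in \eqref{eq:risk}, so the
incidence in a group is not bounded by its linearization. The next lemma
overcomes this difficulty. We state it in a form that also covers the SICAE
model, writing $Q_i$ for the number of HIV-negative individuals and $f_i$ for
their mean rate of infection.

\begin{lemma}
\label{lem:account}
Assume \emph{(H2)}. Let $f_i(t)\in[0,\bar\lambda]$ be measurable, and let
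\[
\dot Q_i=\Lambda_i-(\mu+f_i)Q_i,\qquad \dot x_i=f_iQ_i\e+Mx_i,
\]
with $Q_i>0$, $x_i\ge0$ and $N_i=Q_i+Y_i\le P_i$. Then, for all $T\ge0$,
\begin{equation}
\label{eq:account}
|Z(T)|^2\le2\kappa\sum_iP_i\int_0^Tf_iL_i\,dt+\C|Z(T)|,
\end{equation}
where $\C$ does not depend on $T$ or on the functions $f_i$.
\end{lemma}

\begin{proof}
Fix a setting $m$ and put $a_i=c_{im}/T_m$, so that $\sum_ia_iP_i=1$. Define
\[
\sigma=\sum_ia_iQ_i,\qquad X=\sum_ia_ix_i,\qquad N=\sigma+\one^TX\le1,
\]
\[
y=\frac{\one^TX}{N},\qquad D=\frac{\dd^TX}{N},\qquad
O=\frac{(v-\kappa\one)^TX}{N},\qquad \chi=\mu\Big(\frac1N-1\Big)\ge0.
\]
Then $z_m=\eta^TX/N$, and
\begin{equation}
\label{eq:elementary}
0\le D\le\bar dy,\qquad -\kappa y\le O\le(\bar v-\kappa)y,\qquad
\frac1\sigma-\frac1N=\frac y\sigma.
\end{equation}
We use the function
\[
V=O+\kappa\ln N-\kappa\sum_ia_iP_i\ln\frac{Q_i}{P_i}.
\]
By concavity of the logarithm,
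$V\ge-\kappa y+\kappa\ln(N/\sigma)=-\kappa y-\kappa\ln(1-y)\ge0$.
It is bounded above, since $Q_i\ge\min\{Q_i(0),\Lambda_i/(\mu+\bar\lambda)\}$.

We have $\dot N/N=\chi-D$. The relations $(v-\kappa\one)^T\e=0$,
$v^TM=-\eta^T$ and $\one^TM=-(\mu\one+\dd)^T$ give
\[
\dot O=-z_m+\kappa\mu y+\kappa D+(D-\chi)O.
\]
Since $\dot Q_i/Q_i=\mu(P_i/Q_i-1)-f_i$, it follows that
\[
\dot V+z_m-\kappa\sum_ia_iP_if_i
=(D-\chi)O+\kappa\mu\Big(y+\frac1N-\sum_i\frac{a_iP_i^2}{Q_i}\Big).
\]
The last sum is at least $1/\sigma$, by the Cauchy--Schwarz inequality. Also,
$-\chi O\le\kappa\mu y(1/N-1)$. By \eqref{eq:elementary}, $\sigma\le1$ and
(H2), the right-hand side is therefore at most
\[
DO+\kappa\mu\Big(\frac yN-\frac y\sigma\Big)
=DO-\frac{\kappa\mu y^2}{\sigma}
\le y^2\big[\bar d(\bar v-\kappa)-\kappa\mu\big]\le0.
\]

Now multiply by $\sqrt{\beta_mT_m}$, and let $\mathcal V\in\R^\ell_+$ be the
vector formed by the functions $\sqrt{\beta_mT_m}\,V$ of all the settings.
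Componentwise,
\[
\zeta+\dot{\mathcal V}\le\kappa\sum_iP_if_ih_i,\qquad
0\le\mathcal V\le\bar{\mathcal V},
\]
for a constant vector $\bar{\mathcal V}$. Take the scalar product with
$2Z\ge0$ and integrate over $[0,T]$. We obtain \eqref{eq:account}, because
$\dot Z=\zeta\ge0$ and
\[
\int_0^TZ\cdot\dot{\mathcal V}\,dt
=Z(T)\cdot\mathcal V(T)-\int_0^T\zeta\cdot\mathcal V\,dt
\ge-\bar{\mathcal V}\cdot Z(T).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:cum}
Assume \emph{(H2)} and $R^*<1$. Consider a solution of \eqref{eq:model} in
$\Omega$ such that $u(t)$ is ranked by cumulative risk for almost all $t$.
Then HIV is eliminated. The total number of new infections is at most
$\C/(1-R^*)$, where $\C$ does not depend on $\vartheta$ or on how ties are
broken.
\end{theorem}

\begin{proof}
The function $t\mapsto\Phi(L(t))$ is locally Lipschitz. Let $t>0$ be a point
where it is differentiable and $u(t)$ is ranked, and take $\hat u\le u(t)$
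from Lemma~\ref{lem:rank}. The function
\[
t'\mapsto\sum_iP_i(1-\hat u_i)L_i(t')^2-\Phi(L(t'))
\]
is nonnegative and vanishes at $t$, so its derivative vanishes there. Hence
\begin{equation}
\label{eq:envelope}
\frac{d}{dt}\Phi(L)=2\sum_iP_i(1-\hat u_i)\lambda_iL_i
\ge2\sum_iP_i(1-u_i)\lambda_iL_i.
\end{equation}
Apply Lemma~\ref{lem:account} with $Q_i=S_i$ and $f_i=(1-u_i)\lambda_i$.
By \eqref{eq:envelope} and \eqref{eq:Phi},
\[
|Z(T)|^2\le\kappa\Phi(L(T))+\C|Z(T)|\le R^*|Z(T)|^2+\C|Z(T)|.
\]
Thus $|Z(T)|\le\C/(1-R^*)$ for all $T$. The number of new infections up to
time $T$ is at most $\sum_iP_i\,h_i\cdot Z(T)$, which gives the stated bound.
Each $x_i$ solves an exponentially stable linear system with an integrable
input, so $x_i\to0$.
\end{proof}

\subsection{Fastest decline through ranking by current risk}

Theorem~\ref{thm:cum} gives no rate of convergence. Ranking by current risk
attains the rate $r^*$, which by Theorem~\ref{thm:lower}(b) cannot be improved.

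\begin{theorem}
\label{thm:cur}
Assume \emph{(H1)} and $R^*<1$. Consider a solution of \eqref{eq:model} in
$\Omega$ such that $u(t)$ is ranked by current risk for almost all $t$.
\begin{enumerate}
\item[(a)] If $\dd=0$, then
\begin{equation}
\label{eq:rate}
\limsup_{t\to\infty}t^{-1}\ln Y(t)\le r^*<0.
\end{equation}
If also $N_i(0)=P_i$ for all $i$, then $Y(t)\le\C\,Y(0)e^{r^*t}$, with $\C$
independent of the solution.
\item[(b)] For every $\dd\ge0$ there is $\delta>0$ such that \eqref{eq:rate}
holds whenever $\sum_i(P_i-S_i(0))\le\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $N_i\ge aP_i$ on $[0,T]$ for all $i$, where $0<a\le1$. Put
$b=b^*/a^2$ and $B_i=(1-u_i)\lambda_iS_i$. By Lemma~\ref{lem:volterra}(a),
\[
\dot w=\sum_iB_ih_i-gw+\nu*w+F,\qquad
\int_0^\infty e^{-r(b)t}|F|\,dt\le\C\,Y(0).
\]
Using \eqref{eq:zeta}, Lemma~\ref{lem:rank} and \eqref{eq:Phi}, we find
\begin{equation}
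\label{eq:key}
w\cdot\sum_iB_ih_i\le\sum_iP_i(1-u_i)\lambda_i^2\le\Phi(\lambda)
\le b^*|\zeta|^2\le b|w|^2.
\end{equation}
Since $\nu\ge0$, it follows that
\[
\frac{d}{dt}|w|\le(b-g)|w|+\nu*|w|+|F|
\]
almost everywhere. This includes the set where $w=0$, on which the left-hand
side vanishes almost everywhere. Lemma~\ref{lem:volterra}(b) gives
$|w(t)|\le\C\,Y(0)e^{r(b)t}$. As $B_i\le\C|w|$ and $r(b)>r(0)$, variation of
constants in \eqref{eq:model} yields
\begin{equation}
\label{eq:decay}
Y(t)\le\C_a\,Y(0)\,e^{r(b^*/a^2)t}\qquad\text{on } [0,T],
\end{equation}
where $\C_a$ depends neither on $T$ nor on the solution.

If $N_i\to P_i$ for all $i$, then we can restart \eqref{eq:decay} at late
times with $a$ arbitrarily close to $1$, and \eqref{eq:rate} follows. For
$\dd=0$ this convergence holds by \eqref{eq:deficit}, and we can take $a=1$ if
$N_i(0)=P_i$. This proves (a).

For (b), fix $a<1$ with $R^*<a^2$. As long as $N_i\ge aP_i$ for all $i$,
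\eqref{eq:decay} gives $Y\le\C_a\delta$, and then \eqref{eq:deficit} gives
$P_i-N_i\le\delta(1+\bar d\,\C_a/\mu)$. Choose $\delta$ so that this is less
than $(1-a)\min_iP_i$. By continuity, $N_i\ge aP_i$ for all $t$. Hence $Y\to0$
and $N_i\to P_i$.
\end{proof}

\begin{remark}
The risks need not be known exactly in Theorem~\ref{thm:cur}. If the scores
satisfy $\lambda_i\le s_i\le\gamma\lambda_i$, then
$\sum_iP_i(1-u_i)\lambda_i^2\le\Phi(s)\le\gamma^2\Phi(\lambda)$. The theorem
then holds with $b^*$ replaced by $\gamma^2b^*$ in $R^*$ and $r^*$.
\end{remark}

Theorems~\ref{thm:lower}, \ref{thm:cum} and~\ref{thm:cur}(b) combine to give
the following result.

\begin{corollary}
Assume \emph{(H1)} and \emph{(H2)}, and take an initial state in $\Omega$ with
$I_i(0)>0$ for all $i$. If $R^*>1$, then no strategy eliminates HIV. If
$R^*<1$, then ranking by cumulative risk eliminates it. Changing to current
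risk at any sufficiently late time then gives $t^{-1}\ln Y(t)\to r^*$, and no
strategy achieves a faster exponential decline.
\end{corollary}

\section{The SICAE model with a mixed state control constraint}
\label{sec:sicae}

So far, places could be reassigned at once. In the SICAE model of \cite{ST},
users form a class $E$, which they leave only by death or by default at rate
$\theta\ge0$, and the constraint acts on enrolment. The multigroup version is
\begin{equation}
\label{eq:sicae}
\begin{cases}
\dot S_i=\Lambda_i-\lambda_iS_i-\mu S_i-\psi_iS_i+\theta E_i,\\[0.1cm]
\dot x_i=\lambda_iS_i\,\e+Mx_i,\\[0.1cm]
\dot E_i=\psi_iS_i-\xi_4E_i,
\end{cases}
\end{equation}
where $\xi_4=\mu+\theta$, and $N_i=S_i+E_i+Y_i$ in \eqref{eq:risk}. We consider
states with $S_i>0$, $E_i\ge0$, $x_i\ge0$ and $N_i\le P_i$. The measurable
controls $\psi_i$ satisfy
\begin{equation}
\label{eq:enrol}
0\le\psi_i(t)\le\bar\psi,\qquad \sum_iS_i(t)\psi_i(t)\le\vartheta_E.
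\end{equation}
For $n=1$ and $\bar\psi=1$, these are the constraints of \cite{ST}. We define
$\U$ and $R^*$ as before, with
\[
\vartheta=\vartheta_E/\xi_4,\qquad \bar u=\bar\psi/(\bar\psi+\xi_4)<1.
\]

Coverage now follows enrolment with a lag, so we smooth the ranking. Put
$\mathcal L=1+\sum_iL_i$, and give group $i$ the target coverage
\begin{equation}
\label{eq:target}
p_i=\min\Big\{\bar u,\ \frac{(L_i^2-\tau)_+}{\mathcal L^{3/2}}\Big\},
\end{equation}
where $\tau\ge0$ is the least number for which $\sum_iP_ip_i\le\vartheta$.
A group with a higher cumulative risk never has a lower target. Enrolment is
\begin{equation}
\label{eq:quota}
\psi_iS_i=\Gamma_i(S_i,p_i):=\xi_4\,p_i\min\Big\{\frac{S_i}{1-p_i},\,P_i\Big\}.
\end{equation}
This satisfies \eqref{eq:enrol} at all times, since
$\psi_i\le\xi_4\bar u/(1-\bar u)=\bar\psi$ and
$\sum_i\psi_iS_i\le\xi_4\sum_iP_ip_i\le\vartheta_E$. Again, the rule does not
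use $c_{im}$, $\beta_m$, $M$ or $\eta$.

We first estimate the protection given by a constant target.

\begin{lemma}
\label{lem:frozen}
Let $p\in[0,\bar u]$ be constant and let $\lambda(t)\in[0,\bar\lambda]$ be
continuous. Let $s(t_1)=\varepsilon(t_1)=1$ and
\[
(1-p)\dot s=\mu-(1-p)\lambda s-(\mu+\theta p)s+\theta p\,\varepsilon,\qquad
\dot\varepsilon=\xi_4(s-\varepsilon).
\]
Put $\sigma=(1-p)s+p\varepsilon$ and $f=(1-p)\lambda s/\sigma$. Then $s$ and
$\varepsilon$ stay in $[\mu/(\mu+\bar\lambda),1]$, and
\[
\int_{t_1}^{t_2}\big[f-(1-p)\lambda\big]\,dt\le\C\qquad\text{for all } t_2\ge t_1,
\]
where $\C$ depends only on $\mu$, $\theta$ and $\bar\lambda$.
\end{lemma}

\begin{proof}
The vector field does not point outward on the boundary of the square
$[\mu/(\mu+\bar\lambda),1]^2$, which is therefore invariant. We have
$\dot\sigma=\mu-(\mu+f)\sigma$. Solving this equation for $f$, and the equation
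of $s$ for $(1-p)\lambda$, we obtain
\[
(1-p)\lambda-f=p(\varepsilon-s)\Big(\frac{\mu}{s\sigma}+\frac\theta s\Big)
+\frac{d}{dt}\big[\ln\sigma-(1-p)\ln s\big].
\]
For fixed $\varepsilon$, the expression $\mu/(s\sigma)+\theta/s$ decreases in
$s$. Comparing it with its value at $s=\varepsilon$ gives
\[
(\varepsilon-s)\Big(\frac{\mu}{s\sigma}+\frac\theta s\Big)
\ge(\varepsilon-s)\Big(\frac{\mu}{\varepsilon^2}+\frac\theta\varepsilon\Big)
=\frac1{\xi_4}\frac{d}{dt}\Big[\frac\mu\varepsilon-\theta\ln\varepsilon\Big].
\]
So $(1-p)\lambda-f$ is at least the derivative of a uniformly bounded function.
\end{proof}

\begin{theorem}
\label{thm:sicae}
Consider model \eqref{eq:sicae}.
\begin{enumerate}
\item[(a)] If \emph{(H1)} holds and $I_i(0)>0$ for all $i$, then both
conclusions of Theorem~\ref{thm:lower} hold for every control that satisfies
\eqref{eq:enrol}. In particular, elimination is impossible if $R^*>1$.
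\item[(b)] If \emph{(H2)} holds and $R^*<1$, then the rule
\eqref{eq:target}--\eqref{eq:quota} eliminates HIV from every feasible initial
state, with a finite total number of new infections.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $Q_i=S_i+E_i$.

(a) We have $\sum_i\dot E_i\le\vartheta_E-\xi_4\sum_iE_i$ and
$\dot E_i\le\bar\psi(P_i-E_i)-\xi_4E_i$. Hence the distance from
$(E_i/P_i)_i$ to $\U$ tends to zero. In the proof of Theorem~\ref{thm:lower},
replace \eqref{eq:U} by
\[
U_i:=S_i=P_i(1-E_i/P_i)-(P_i-Q_i).
\]
Now \eqref{eq:deficit} bounds $P_i-Q_i$ as it bounded $P_i-S_i$ there, so
$\liminf q^T\mathcal B(t)q\ge(b^*+b)/2>b$. The rest of that proof is unchanged.

(b) The Karush--Kuhn--Tucker conditions show that $p$ is the projection of
$(L_i^2/\mathcal L^{3/2})_i$ onto $\U$ in the norm $(\sum_iP_iu_i^2)^{1/2}$.
Equivalently, $p(t)$ attains
\[
\Psi(t)=\min_{u\in\U}\sum_iP_i\Big[(1-u_i)L_i(t)^2
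+\tfrac12\mathcal L(t)^{3/2}u_i^2\Big].
\]
Projections are Lipschitz, so the closed loop is well posed, and
$|\dot p|\le\C\dot{\mathcal L}\mathcal L^{-1/2}$. Fix $T$ and write
$\mathcal L_T=\mathcal L(T)$. Then
\begin{equation}
\label{eq:variation}
\int_0^T|\dot p|\,dt\le\C\mathcal L_T^{1/2}.
\end{equation}
Since $\mathcal L$ is nondecreasing, the argument for \eqref{eq:envelope} gives
$\dot\Psi\ge2\sum_iP_i(1-p_i)\lambda_iL_i$. Moreover, $\Psi(0)=0$. Hence, by
\eqref{eq:Phi},
\begin{equation}
\label{eq:regret}
2\sum_iP_i\int_0^T(1-p_i)\lambda_iL_i\,dt\le\Psi(T)
\le b^*|Z(T)|^2+\C\mathcal L_T^{3/2}.
\end{equation}

Next we compare $(1-p_i)\lambda_i$ with the true mean rate of infection
$f_i=\lambda_iS_i/Q_i$. On an interval $[t_1,t_2]$, apply
Lemma~\ref{lem:frozen} with $\lambda=\lambda_i$ and the constant
$\tilde p=p_i(t_1)$. As $s\le1$, the functions
$\tilde S=P_i(1-\tilde p)s$ and $\tilde E=P_i\tilde p\,\varepsilon$ solve the
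first and last equations of \eqref{eq:sicae} with enrolment
$\Gamma_i(\tilde S,\tilde p)$. The function $\Gamma_i$ is nondecreasing in $S$
and Lipschitz in $p$. Therefore $\Delta=|S_i-\tilde S|+|E_i-\tilde E|$ satisfies
$\dot\Delta\le-\mu\Delta+\C|p_i-\tilde p|$, and
\[
\Delta(t)\le\C e^{-\mu(t-t_1)}+\C\int_{t_1}^{t_2}|\dot p|\,dt'.
\]
Both $Q_i$ and $\tilde S+\tilde E$ are bounded away from zero, so
$|f_i-f|\le\C\lambda_i\Delta$. Together with Lemma~\ref{lem:frozen} and
$\lambda_i\le\bar\lambda$, this gives
\begin{equation}
\label{eq:window}
\int_{t_1}^{t_2}\big[f_i-(1-p_i)\lambda_i\big]\,dt
\le\C+\C\big[\mathcal L(t_2)-\mathcal L(t_1)\big]\int_{t_1}^{t_2}|\dot p|\,dt,
\end{equation}
with $\C$ independent of $t_1$ and $t_2$.

Any interval $[t,T]\subset[0,T]$ can be divided into at most
$\mathcal L_T^{3/4}+1$ intervals, on each of which $\mathcal L$ increases by at
most $\mathcal L_T^{1/4}$. Summing \eqref{eq:window} and using
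\eqref{eq:variation}, we get
$\int_t^T[f_i-(1-p_i)\lambda_i]\,dt'\le\C\mathcal L_T^{3/4}$. By Fubini's theorem,
\[
\int_0^T\big[f_i-(1-p_i)\lambda_i\big]L_i\,dt
=\int_0^T\lambda_i(t)\int_t^T\big[f_i-(1-p_i)\lambda_i\big]\,dt'\,dt
\le\C\mathcal L_T^{7/4}.
\]
The pairs $(Q_i,x_i)$ satisfy the hypotheses of Lemma~\ref{lem:account}. Insert
the last estimate and \eqref{eq:regret} in \eqref{eq:account}. Since
$\mathcal L_T\le1+\C|Z(T)|$, we arrive at
\[
(1-R^*)|Z(T)|^2\le\C\big(1+|Z(T)|\big)^{7/4}.
\]
Thus $Z$ is bounded, and we conclude as in Theorem~\ref{thm:cum}.
\end{proof}

\section{General reciprocal mixing}
\label{sec:psd}

In this section, $\dd=0$ and $N_i\equiv P_i$, as in the control problem of
\cite{ST}. We replace \eqref{eq:risk} in model \eqref{eq:model} by
$\lambda=KW$, where $K$ is any symmetric nonnegative matrix with no zero row.
Now $b(u)$ is the spectral radius of $K\diag(P_i(1-u_i))$, and $R^*$ is defined
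as before. Structured mixing is the case $K_{ij}=h_i\cdot h_j$ with $h_i\ge0$.
A change in the activity levels of the groups replaces $K$ by $DKD$, where $D$
is a positive diagonal matrix.

\begin{theorem}
\label{thm:psd}
In this setting, assume \emph{(H1)}. The following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is positive semidefinite;
\item[(ii)] for every matrix $DKD$, all group sizes and every capacity with
$R^*<1$, HIV is eliminated along every solution ranked by current risk.
\end{enumerate}
\end{theorem}

\begin{proof}
If (i) holds, then $(DKD)_{ij}=h_i\cdot h_j$ for some nonzero real vectors
$h_i$. Set $\zeta=w=\sum_jW_jh_j$, so that $\lambda_i=h_i\cdot w\ge0$. Then
\eqref{eq:Phi} and \eqref{eq:key} hold with $a=1$, whatever the signs of the
entries of $h_i$. The proof of \eqref{eq:decay} applies and gives (ii).

Suppose now that $K$ has a negative eigenvalue. Put
\[
U_i=\kappa\sum_jK_{ij},\qquad D=\diag(1/U_i),\qquad \tilde K=DKD,\qquad
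P_i=\frac{U_i}{1-\bar u/2}.
\]
The matrix $\Pi=\kappa\tilde K\diag(U)=\kappa DK$ satisfies $\Pi\one=\one$ and
$U^T\Pi=U^T$. It is similar to $\kappa D^{1/2}KD^{1/2}$, so it has an eigenvalue
$\gamma<0$ with a real eigenvector $y$, and $U\cdot y=0$. For small
$\epsilon>0$, let
\[
U_i'=U_i\,\frac{1+\epsilon y_i}{1+\epsilon\gamma y_i}.
\]
The nonnegative matrix $\kappa\tilde K\diag(U')$ fixes the positive vector
$\one+\epsilon\gamma y$, so its spectral radius is $1$. On the other hand,
\[
\sum_iU_i'=\sum_iU_i+\epsilon^2(\gamma^2-\gamma)\sum_iU_iy_i^2+O(\epsilon^3)
>\sum_iU_i.
\]
Multiplying $U'$ by a number slightly less than $1$, we obtain an allocation
$u'\in[0,\bar u]^n$ such that
\begin{equation}
\label{eq:better}
\kappa b(u')<1,\qquad \sum_iP_iu_i'<\sum_i(P_i-U_i).
\end{equation}

For small $\lambda^*>0$, define
\[
x_i=-\lambda^*U_iM^{-1}\e,\quad S_i=P_i-\frac{\lambda^*U_i}{\mu},\quad
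u_i=1-\frac{U_i}{S_i},\quad \vartheta=\sum_i(S_i-U_i).
\]
Then $W_i=\kappa\lambda^*U_i$, so every group has risk $\lambda^*$, and this
state is an endemic equilibrium. As $u_i\in(0,\bar u)$ and all the places are
used, $u$ is ranked by current risk. For $\lambda^*$ small enough,
\eqref{eq:better} shows that $u'\in\U$, and hence $R^*<1$. So (ii) fails.
\end{proof}

\begin{remark}
Without positive semidefiniteness, the loss can be arbitrarily large, even in
the absence of ties. Take $\bar u=1$, $P_1=1$, $\vartheta=P_2>1$ and
\[
K=a\begin{pmatrix}1&2\\2&0\end{pmatrix},\qquad \kappa a>1.
\]
Protecting group 1 needs capacity $1$ and makes the reproduction number zero.
Yet there is an endemic equilibrium with $S_1=1/(\kappa a)$ in which group 2 is
uninfected and holds all the places. There $\lambda_2=2\lambda_1$, so both
rankings maintain this allocation forever, however large $P_2$ is.
\end{remark}

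\section{Conclusion and future work}
\label{sec:end}

For structured mixing, and under two conditions that hold for the SICA model
of Cape Verde, we have determined the PrEP capacity needed to eliminate HIV
when all time-dependent strategies are allowed. Any larger capacity is enough
for a program that simply ranks the groups by cumulative risk. After
smoothing, this remains true when enrolment is limited and users default.
Within this class of models, a planner who knows the risks cannot lower the
critical capacity by learning the contact structure as well.

Our results concern elimination and its asymptotic rate. They do not say that
ranking minimizes infections or costs over a finite horizon, or when the
capacity is insufficient, so they are consistent with \cite{GK,LS,Steinegger}.
They assume that individuals stay in their groups and that the course of
infection is the same in all groups. The critical case $R^*=1$ is not decided.

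Several questions remain open. We do not know whether (H2) can be removed, or
whether ranking by current risk alone succeeds globally when $\dd\ne0$. It
would also be useful to have a rate of convergence in Theorem~\ref{thm:sicae}(b).
Finally, a purely heterosexual population with the sexes in separate groups has
a nonzero mixing matrix of trace zero, which is never positive semidefinite.
By Theorem~\ref{thm:psd}, a single ranking by current risk across both sexes
can then fail. It is natural to ask whether ranking within each sex, with
separate capacities, restores optimality.

\end{document}
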